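\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}

\begin{document}
\title{\bf Finite-Energy Adaptive Tracking of a Known Smooth Trajectory
for Unknown SISO Plants, with Application to Unstable Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From a reference signal that is known in advance, we construct one output
feedback controller with the following property. Let the plant be any
single-input single-output linear system, with nonzero transfer function,
that consists of a stabilizable and detectable finite-dimensional part and an
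exponentially stable convolution part. Suppose that some smooth input, bounded
together with each of its derivatives, makes this plant follow the reference
with bounded state and error $O(1/t)$. Then the controller keeps the input
bounded and makes the tracking error square integrable, under all square
integrable disturbances and measurement noise. No condition is placed on the
order, relative degree, delay, control direction or zeros, and no persistent
excitation is needed. As an application, we treat one-dimensional heat
equations with all coefficients unknown and one non-collocated sensor. The
controller tracks Gevrey references of order two whenever their radius exceeds
a threshold that cannot be lowered even for a known plant. The design contains
a nonconvex minimization over a function space, so the result is an existence
theorem rather than a numerical method.
\end{abstract}

\section{Introduction}

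A system can follow a prescribed trajectory exactly only if its input-output
map is inverted along that trajectory. For a distributed parameter system this
is delicate even when one constant in the map is unknown. Feng and Du
\cite{FengDu} studied the benchmark
\begin{equation}\label{benchmark}
\left\{\begin{array}{l}
w_t(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\[1mm]
w_x(0,t)=-qw(0,t),\quad w_x(1,t)=bu(t),
\end{array}\right.
\end{equation}
in which $q>0$ and the sign of $b$ are known and $|b|$ is not. Using noise-free
measurements at both ends, they obtained
\begin{equation}\label{goal}
\int_0^\infty|w(0,t)-r(t)|^2dt<\infty
\end{equation}
for each reference $r$ whose derivatives have a common bound. Two features of
their work motivate this paper. The reference need not come from an exosystem.
Moreover, the update law estimates $1/b$, so that one never divides by an
estimate that may vanish.

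We ask whether \eqref{goal} can still be achieved when the whole transfer
function $G$ is unknown. Every frequency then has its own unknown complex
control coefficient $G(i\omega)$. For \eqref{benchmark} these coefficients turn
around the origin infinitely often and decay faster than every power of
$\omega$. For other plants some of them vanish. Identifying the plant first is
not a solution, because square integrable noise can hide the outcome of any
experiment of finite duration.

Earlier adaptive results restrict either the plant or the reference. Classical
model reference adaptive control \cite{Morse} allows general references but
needs a minimum phase plant of finite relative degree. For non-minimum phase
plants, exact adaptive tracking is known for set points and other exosystem
signals; see, for instance, \cite{Miller,Shahab}. The universal servomechanism
of \cite{LogIl} covers infinite-dimensional plants that can be stabilized by
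high gain, and it relies on an internal model. Adaptive stabilization of
parabolic equations with unknown functional coefficients is developed in
\cite{SmyKr}, and stabilization by switching in \cite{LogMar}. For a known
plant, advance knowledge of the reference permits stable inversion
\cite{Devasia}, and the outputs that the heat equation can track exactly have
been characterized by Davron and Lissy \cite{DavLis}. Adaptive inverse control
\cite{Widrow} learns an approximate inverse by means of a finite filter.

We show that, for single-input single-output plants, the model can be dispensed
with. If $r$ is known in advance and a smooth bounded input can make the plant
follow it, in the sense made precise in Section \ref{feedback}, then a
controller that knows only $r$ achieves a square integrable error with a
bounded input. The plant may be unstable, with finitely many unstable modes,
and its zeros may lie anywhere, including the imaginary axis. Arbitrary $L^2$
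disturbances and noise are allowed.

Several ingredients are borrowed. Correcting a least squares estimate inside
its covariance ellipsoid is the idea of \cite{Lozano}. Counting information by
a log-determinant is standard in online learning \cite{Abbasi}, and energy
bounds for least squares can be found in \cite{Hassibi}. The outer search over
compensators follows \cite{LogMar}. Used in the customary way, the first two of
these bound the error energy by a log-determinant, which in general diverges.
The new step is a logarithmic rule for selecting the model, together with a
matching substitute for its reciprocal. It bounds the tracking error by the
prediction error with a constant that does not depend on any dimension.

The paper is organized as follows. Section \ref{feedforward} gives the adaptive
feedforward law for a stable plant. Section \ref{feedback} gives the output
feedback controller and the main theorem. Section \ref{heat} applies it to the
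heat equation. The three theorems are proved in Sections
\ref{proofA}--\ref{proofC}, and Section \ref{conclusions} concludes. A
multiplier estimate is proved in the Appendix.

Throughout, $\|\cdot\|$ is the norm of $L^2(\R)$ and $\|\cdot\|_I$ that of
$L^2(I)$. Signals on $[0,\infty)$ are extended by zero. The Fourier and Laplace
transforms are $\mathscr F$ and $\mathscr L$. For a bounded function $\lambda$
of the frequency $\omega$, possibly with values in $\ell^2$, we write
$\lambda[v]=\mathscr F^{-1}(\lambda\,\mathscr Fv)$. Inside a multiplier, and in
relations between functions of $\omega$, a kernel $\theta$ stands for its
frequency response $\mathscr L\theta(i\omega)$.

\section{Adaptive feedforward design}\label{feedforward}

We begin with a stable plant
\begin{equation}\label{stable}
y=H*f+n,
\end{equation}
where $f$ is the input, $y$ is measured, and the kernel $H$ and the noise $n$
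are unknown. Let $\X$ be the Hilbert space of real kernels $\theta$ that vanish
for $t<0$ and have finite norm
$\|\theta\|_\X=\|e^{2t}\theta\|_{W^{200,2}(\R)}$. None of the numerical
exponents in this paper is optimized.

Given a bounded reference $r$ and $M\ge1$, let $\PP=\PP(r,M)$ be the set of
$\theta\in\X$ such that
\[
\|\theta\|_\X\le M,\qquad |\mathscr L\theta(1)|\ge 1/M,
\]
and such that some $f_\theta\in C^8[0,\infty)$ satisfies
\begin{equation}\label{feasible}
\max_{0\le j\le8}\|f_\theta^{(j)}\|_\infty\le M,\qquad
|(\theta*f_\theta)(t)-r(t)|\le\frac M{1+t},\quad t\ge0 .
\end{equation}
We fix one $f_\theta$ for each $\theta\in\PP$. The set $\PP$ consists of models
that are able to follow $r$. It is known to the controller and is in general
not convex.

Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$. The window
\[
\psi_{a,T}(t)=\varsigma\Big(\frac{8(t-a)}T+1\Big)-\varsigma\Big(\frac{t-a}T-5\Big)
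\]
equals $1$ on $[a,a+5T]$ and is supported in $[a-T/8,a+6T]$.

The law has one more parameter $N\ge1$, which is a bound for $\|n\|$. It works
in episodes $I_k=[t_k,t_{k+1}]$. Put $t_0=T_{-1}=N$ and $f=0$ on $[0,t_0]$. At
time $t_k$, $k\ge0$, carry out the following four steps.

\medskip\noindent{\it Step 1: estimation.} Let $\hat H_k$ be the minimizer over
$\X$ of
\[
J_k(\theta)=\frac{\|\theta\|_\X^2}{2M^2}
+\frac{\|y-\theta*f\|_{[0,t_k]}^2}{2N^2}.
\]
Then
\begin{equation}\label{pythagoras}
J_k(\theta)=J_k(\hat H_k)+\|\theta-\hat H_k\|_k^2,\qquad
\|\theta\|_k^2:=\frac{\|\theta\|_\X^2}{2M^2}
+\frac{\|\theta*f\|_{[0,t_k]}^2}{2N^2}.
\end{equation}
Let $E_k$ be the $\ell^2$-valued kernel whose components form an orthonormal
basis of $(\X,\|\cdot\|_k)$. Define the positive functions of $\omega$
\[
\sigma_k=|E_k|,\qquad S_k=|\hat H_k|+\sigma_k,\qquad
\rho_k=\min_{0\le l\le k}\frac{\sigma_l}{S_l}.
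\]
Thus $\sigma_k$ measures the absolute uncertainty of the frequency response,
and $\rho_k$ its relative uncertainty.

\medskip\noindent{\it Step 2: choice of the episode.} Let $T_k$ be the largest
$T\in\{T_{k-1}/2,\,T_{k-1},\,2T_{k-1}\}$ such that
\begin{equation}\label{length}
T\ge N,\qquad \|\rho_k[\psi_{t_k,T}\,r]\|\le NT^{-0.01}.
\end{equation}
Put $\psi_k=\psi_{t_k,T_k}$, $\kappa_k=T_k^{-0.01}$ and
$\delta_{k+1}=T_k^{0.9}$, with $\delta_0=N^{0.9}$. By the pigeonhole principle
we can choose $t_{k+1}\in[t_k+T_k,t_k+2T_k]$ such that
\begin{equation}\label{quiet}
\|\rho_k[\psi_kr]\|_{[t_{k+1}-\delta_{k+1},\,t_{k+1}+2\delta_{k+1}]}
\le2N\kappa_kT_k^{-0.05}.
\end{equation}
Set
\[
\chi_k(t)=\varsigma\Big(\frac{t-t_k}{\delta_k}\Big)
-\varsigma\Big(\frac{t-t_{k+1}}{\delta_{k+1}}\Big).
\]

\medskip\noindent{\it Step 3: choice of the model.} For $\theta$ in
$\PP_k=\{\theta\in\PP:\|\theta-\hat H_k\|_k\le1\}$, put
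\begin{equation}\label{criterion}
V_\theta^2=|\hat H_k|^2+|\theta-\hat H_k|^2+\kappa_k^2\sigma_k^2,\qquad
L_k(\theta)=\frac1{2\pi}\int_\R\log\frac{V_\theta^2}{S_k^2}\;
|\mathscr F(\chi_kr)|^2d\omega .
\end{equation}
Since $|\theta-\hat H_k|\le\sigma_k$, the logarithm is bounded. Choose
$\theta_k\in\PP_k$ with $L_k(\theta_k)\le\inf_{\PP_k}L_k+1/T_k$, and write
$V_k=V_{\theta_k}$.

\medskip\noindent{\it Step 4: the input.} Add the term $\chi_kg_k$ to the
input, where
\begin{equation}\label{law}g_k=m_k[\psi_kf_{\theta_k}],\qquad m_k=\frac{|\theta_k|}{V_k},
\qquad\text{so that}\qquad f=\sum_k\chi_kg_k .
\end{equation}

\medskip
If Step 2 or Step 3 cannot be carried out, the law halts and adds no further
terms. Each $g_k$ is real and continuous, $\chi_k$ vanishes before $t_k$, and
$t_{k+1}-t_k\ge N$. So the law is causal and is defined for every
$y\in L^2_{\rm loc}$. We denote it by $\mathcal A(r,M,N)$.

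\begin{theorem}\label{thmA}
There is an absolute constant $C_0$, and for each $M\ge1$ there are constants
$C_M$ and $N_0(M)$, with the following property. If $N\ge N_0(M)$,
$H\in\PP(r,M)$ and $\|n\|\le N$, then system \eqref{stable} under the law
$\mathcal A(r,M,N)$ satisfies
\[
\|f\|_\infty\le C_M,\qquad \|H*f-r\|\le C_0N .
\]
\end{theorem}

\begin{remark}
Formally $f_\theta=r/\theta$. Hence \eqref{law} applies to $r$ the filter
\begin{equation}\label{reciprocal}
F_k=\frac{\overline{\theta_k}}{|\theta_k|\,V_k},
\end{equation}
which plays the role of the estimate of $1/b$ in \cite{FengDu}. It is close to
$1/\hat H_k$ at frequencies where $\theta_k$ agrees with $\hat H_k$ and the
uncertainty is small. At the other frequencies it still has modulus $1/V_k$,
and this is what exposes a wrong estimate.
\end{remark}

\section{Output feedback design}\label{feedback}

We now consider real plants with scalar input and output of the form
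\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot z=\mathsf Az+\mathsf B(u+d),\\[1mm]
y=\mathsf Cz+h*(u+d)+y_0,\qquad y_m=y+n .
\end{array}\right.
\end{equation}
Here $z$ has any finite dimension, possibly zero, $d$ is a disturbance, $y_0$
is the free response of the convolution part, and only $y_m$ is measured. We
call the plant {\it admissible} if
\begin{itemize}
\item[(a)] $(\mathsf A,\mathsf B)$ is stabilizable and $(\mathsf C,\mathsf A)$
is detectable;
\item[(b)] $h$ is a measure on $[0,\infty)$ with an exponential moment, that
is, $\int e^{\varepsilon t}|h|(dt)<\infty$ for some $\varepsilon>0$;
\item[(c)] $G(s)=\mathsf C(s-\mathsf A)^{-1}\mathsf B+\mathscr Lh(s)$ is not
identically zero.
\end{itemize}
We call $r$ {\it trackable} for this plant if there are a smooth function $u_*$
on $[0,\infty)$, bounded together with each of its derivatives, and a bounded
solution $z_*$ of $\dot z_*=\mathsf Az_*+\mathsf Bu_*$, such that
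\begin{equation}\label{trackable}
\sup_{t\ge0}\,(1+t)\,|\mathsf Cz_*(t)+(h*u_*)(t)-r(t)|<\infty .
\end{equation}
In words, a designer who knows the plant, chooses its initial state and faces
no disturbance can track $r$ with a smooth bounded input.

The controller is built from $r$ alone. Consider all triples $(K,\alpha,M)$ in
which $K=(\mathsf A_K,\mathsf B_K,\mathsf C_K)$ is a finite-dimensional system
with rational matrices, $\alpha>0$ is rational, and $M$ is a positive integer.
List them in a sequence in which each triple occurs infinitely often. Put
$\varpi(t)=t^{200}e^{-t}/200!$ for $t\ge0$.

Stage $j\ge1$ starts at an integer time $\tau_j$, with $\tau_1=0$, and uses the
$j$th triple. With time counted from $\tau_j$, the control is
\begin{equation}\label{controller}
\dot\xi=\mathsf A_K\xi+\mathsf B_Ky_m,\qquad \xi(0)=0,\qquad
u=\mathsf C_K\xi+\varpi*f .
\end{equation}
The signal $f$ is produced from $y_m$ by the law of Section \ref{feedforward},
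run in the time variable $t'=\alpha(t-\tau_j)$. Its reference is
$r(\tau_j+t'/\alpha)$, and its parameters are $M$ and
\[
N_j=e^{j(1+\tau_j)}\big(1+\|u\|_{L^\infty(0,\tau_j)}\big).
\]
The stage ends at the first integer $t=\tau_{j+1}>\tau_j$, if there is one, at
which
\begin{equation}\label{monitor}
\|y_m-r\|_{[\tau_j,t]}+\|u\|_{L^\infty(\tau_j,t)}>jN_j .
\end{equation}

\begin{theorem}\label{thmB}
Let $r$ be a bounded measurable function on $[0,\infty)$, and let the
controller be as above. Let \eqref{plant} be any admissible plant for which $r$
is trackable. Then, for every $z(0)$ and all $d,n,y_0\in L^2(0,\infty)$, the
closed loop has a unique solution on $[0,\infty)$. It passes through finitely
many stages, $u$ and $z$ are bounded, and
\[
\int_0^\infty|y(t)-r(t)|^2dt<\infty .
\]
\end{theorem}

\begin{remark}
Admissible plants include minimal realizations of all nonzero proper rational
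transfer functions, with or without an input delay, and the parabolic systems
of Section \ref{heat}. The function $G$ may have infinitely many zeros in the
closed right half-plane, and imaginary zeros may belong to the spectrum of $r$.
The controller is told neither $u_*$ nor a bound for it. No convergence of
$\hat H_k$ to the true plant is claimed or used.
\end{remark}

\section{Performance output tracking for the heat equation}\label{heat}

Consider the following extension of \eqref{benchmark}:
\begin{equation}\label{rod}
\left\{\begin{array}{l}
a(x)w_t=(p(x)w_x)_x+c(x)w,\quad x\in(0,1),\ t>0,\\[1mm]
(pw_x)(0,t)=-qw(0,t),\quad (pw_x)(1,t)=b\,(u+d)(t-t_d),\\[1mm]
y_m(t)=w(0,t)+n(t).
\end{array}\right.
\end{equation}
The functions $a,p,c$ belong to $L^\infty(0,1)$, and $a,p$ have positive lower
bounds. The constants satisfy $q\in\R$, $b\ne0$ and $t_d\ge0$. All these data
are unknown, and so is the length
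\[
\ell=\int_0^1\sqrt{a(x)/p(x)}\,dx .
\]
For $R>0$ we consider smooth references such that, for some constant $C_r$,
\begin{equation}\label{gevrey}
\sup_{t\ge0}|r^{(j)}(t)|\le C_r\,\frac{(2j)!}{R^{2j}},\qquad j=0,1,\dots
\end{equation}

\begin{theorem}\label{thmC}
{\rm(i)} Let $r$ satisfy \eqref{gevrey}. Apply the controller of Section
\ref{feedback} to any system \eqref{rod} with $\ell<\sqrt2R$. Then, for all
$w(\cdot,0)\in L^2(0,1)$ and $d,n\in L^2(0,\infty)$, the input and
$\|w(\cdot,t)\|_{L^2(0,1)}$ are bounded, \eqref{goal} holds, and
$w(0,t)-r(t)\to0$ as $t\to\infty$.

{\rm(ii)} Let a system \eqref{rod} with $\ell>\sqrt2R$ be given, and let $d=0$.
Then there is an $r$ satisfying \eqref{gevrey} for which no initial state and
no bounded input achieve \eqref{goal}.
\end{theorem}

\begin{remark}
A reference whose derivatives have a common bound, as in \cite{FengDu},
satisfies \eqref{gevrey} for every $R$. It is therefore tracked on every system
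\eqref{rod}. In particular, \eqref{goal} can be achieved for \eqref{benchmark}
without the sensor at $x=1$ and without knowing $q$ or the sign of $b$. For the
known heat equation with $\ell=1$, the constant $1/\sqrt2$ appears in
\cite{DavLis}. Theorem \ref{thmC} shows that the threshold stays the same when
the plant is unknown.
\end{remark}

\section{Proof of Theorem \ref{thmA}}\label{proofA}

In this section $H\in\PP$ and $\|n\|\le N$. The letters $c,C$ denote positive
absolute constants, and $C_M$ denotes constants that depend only on $M$. We
enlarge $N_0(M)$ whenever necessary. Recall that $T_k\in\{N,2N,4N,\dots\}$. In
particular we may assume $\delta_k\le T_k/2$. Then $0\le\chi_k\le1$, only
consecutive $\chi_k$ overlap, and $\chi_k\psi_k=\chi_k$. By \eqref{feasible},
$|r|\le C_M$.

We need five lemmas. The first two apply to all the quantities that the law has
defined before it halts. They will show that it does not halt.

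\begin{lemma}\label{lemBounds}
We have $H\in\PP_k$ and $H-\hat H_k=\beta_k\cdot E_k$ with $\beta_k\in\ell^2$,
$|\beta_k|\le1$. The kernels $H,\hat H_k,\theta_k,E_k$ are bounded in modulus
by $C_Me^{-2t}$. The quantities $\sigma_k(\omega)$ and $|(E_k*v)(t)|$, for a
fixed real bounded $v$, do not increase with $k$. Moreover,
\begin{gather}
\frac12\,\frac{\sigma_k}{|H|+\sigma_k}\le\rho_k\le\frac{\sigma_k}{S_k}
\le2\,\frac{\sigma_k}{|H|+\sigma_k},\label{relative}\\
|H|\le S_k,\qquad \frac{\kappa_kS_k}{\sqrt2}\le V_k\le\sqrt2S_k,\qquad
\frac{\rho_k}{\sqrt2}\le\frac{\sigma_k}{V_k}\le\frac{6\rho_k}{\kappa_k},
\label{weights}
\end{gather}
and $\|g_k\|_\infty\le C_M$.
\end{lemma}

\begin{proof}
Since $J_k(H)\le1$, \eqref{pythagoras} gives $\|H-\hat H_k\|_k\le1$ and
$\|\hat H_k\|_\X\le\sqrt2M$. If a bounded real functional on $\X$ is applied to
the components of $E_k$, the $\ell^2$ norm of the result is the norm of that
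functional with respect to $\|\cdot\|_k$. The norms $\|\cdot\|_k$ increase with
$k$, and $|\theta(t)|\le Ce^{-2t}\|\theta\|_\X$. This proves the kernel bounds
and the monotonicity. For $\sigma_k$, use the real and imaginary parts of
$\theta\mapsto\mathscr L\theta(i\omega)$.

From $|H-\hat H_l|\le\sigma_l$ we get $|H|\le S_l$ and
$\frac12\le S_l/(|H|+\sigma_l)\le2$. Together with the monotonicity of
$\sigma_l$, this gives \eqref{relative}. The bounds for $V_k$ follow from
$|\theta_k-\hat H_k|\le\sigma_k$, and the last part of \eqref{weights} then
follows from \eqref{relative}.

Finally, the parallelogram law gives
$2V_k^2=|\theta_k|^2+|\theta_k-2\hat H_k|^2+2\kappa_k^2|E_k|^2$. Hence
$m_k/\sqrt2$ is the multiplier of Lemma \ref{lemMultiplier} in the Appendix,
with
\[
A=\mathscr L\theta_k,\qquad
B=\mathscr L\big(\theta_k-2\hat H_k,\ \sqrt2\kappa_kE_k\big).
\]
That lemma and \eqref{feasible} yield $\|g_k\|_\infty\le C_M$.
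\end{proof}

By a {\it cutoff of scale $T$} we mean a function
$\chi(t)=\varsigma((t-a)/\delta)-\varsigma((t-a')/\delta')$ with
\[
cT\le a,\qquad a+\delta\le a',\qquad a'+\delta'\le a+CT,\qquad
\delta,\delta'\ge cT^{0.9}.
\]
It satisfies $\|\chi'\|\le CT^{-0.45}$ and
$\|\mathscr F(\chi')\|_{L^1}\le CT^{-0.9}$. Since $t_k\ge T_{k-1}$, the function
$\chi_k$ and the three windows tested in \eqref{length} are cutoffs of scale
$T_{k-1}$. We write $v_1\approx v_2$ if $\|v_1-v_2\|\le C_MT^{-1/3}$. Changing
$T$ by a bounded factor affects only the constants.

\begin{lemma}\label{lemLocal}
Let $\chi$ and $\phi$ be cutoffs of scale $T$. Then
\begin{equation}\label{localRho}
\rho_k[\chi\phi r]\approx\chi\,\rho_k[\phi r].
\end{equation}
If $T=T_k$, $\chi\psi_k=\chi$, and $Y$ is $H$ or $E_k$, then, with $F_k$ as in
\eqref{reciprocal},
\begin{equation}\label{localY}
Y*(\chi g_k)\approx\chi\,(Y*g_k)\approx(YF_k)[\chi r].
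\end{equation}
\end{lemma}

\begin{proof}
We use two commutator estimates. If $|Y(t)|\le C_Me^{-2t}$ and
$\|v\|_\infty\le C_M$, Minkowski's inequality gives
\begin{equation}\label{commKernel}
\|Y*(\chi v)-\chi\,(Y*v)\|
\le\|v\|_\infty\|\chi'\|\int_0^\infty t|Y(t)|dt\le C_MT^{-0.45}.
\end{equation}
Combining this with \eqref{feasible}, we obtain
\begin{equation}\label{windowed}
\|\theta[\chi f_\theta]-\chi r\|\le C_MT^{-0.45},\qquad\theta\in\PP .
\end{equation}
Both estimates hold also with $\chi\phi$ in place of $\chi$.

Next let $\lambda$ be bounded, with Lipschitz constant at most $C_MT^{0.01}$,
and let $\|v\|\le C_MT^{1/2}$. The Fourier transform of
$\lambda[\chi v]-\chi\lambda[v]$ is
\[
\frac1{2\pi}\int_\R(\lambda(\omega)-\lambda(\omega'))\,
\mathscr F\chi(\omega-\omega')\,\mathscr Fv(\omega')\,d\omega' .
\]
By Young's inequality,
\begin{equation}\label{commLip}
\|\lambda[\chi v]-\chi\lambda[v]\|\le C_MT^{0.01-0.9+0.5}\le C_MT^{-1/3}.
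\end{equation}

By the kernel bounds, $H$, $E_k$, $|\theta_k|$, $\sigma_l$, $S_l$ and $V_k$ are
Lipschitz functions of $\omega$ with constant $C_M$. So the derivative of
$\sigma_l/S_l$ is at most $C_M/S_l$ in modulus. Since $|H|\le S_l$ for all $l$,
the product $\rho_kH$ has Lipschitz constant $C_M$. Now \eqref{windowed},
\eqref{commLip} and $\rho_k\le1$ give
\[
\rho_k[\chi\phi r]\approx(\rho_kH)[\chi\phi f_H]
\approx\chi\,(\rho_kH)[\phi f_H]\approx\chi\,\rho_k[\phi r].
\]

The first relation in \eqref{localY} is \eqref{commKernel}. For the second,
note that $m_k\le\sqrt2$, $|m_k'|\le C_M/V_k$ and
$|Y|\le S_k\le\sqrt2V_k/\kappa_k$. So $Ym_k$ has Lipschitz constant
$C_M/\kappa_k$, and \eqref{commLip} yields
\[
\chi\,(Y*g_k)=\chi\,(Ym_k)[\psi_kf_{\theta_k}]
\approx(Ym_k)[\chi f_{\theta_k}]
=(YF_k)\big[\theta_k[\chi f_{\theta_k}]\big].
\]
We conclude by \eqref{windowed} and $|YF_k|\le\sqrt2\,T^{0.01}$.
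\end{proof}

We can now check that the law never halts. Step 3 is possible because
$H\in\PP_k$. If $T_{k-1}=N$, then $T=N$ satisfies \eqref{length}, since the norm
there is at most $C_M\sqrt N$. If $T_{k-1}\ge2N$, put
$\phi=\psi_{t_k,T_{k-1}/2}$. Then $\phi\psi_{k-1}=\phi$, and \eqref{localRho}
gives
\[
\|\rho_k[\phi r]\|\le\|\rho_{k-1}[\phi\psi_{k-1}r]\|
\le NT_{k-1}^{-0.01}+C_MT_{k-1}^{-1/3}\le N(T_{k-1}/2)^{-0.01}.
\]
So Step 2 is possible too. Lemma \ref{lemBounds} now gives
$\|f\|_\infty\le C_M$.

Define the information and the prediction error of episode $k$ by
\[
\iota_k=N^{-2}\|E_k*f\|_{I_k}^2,\qquad p_k=\|(H-\hat H_k)*f\|_{I_k}.
\]
The next lemma is the one that uses the logarithm in \eqref{criterion}.

\begin{lemma}\label{lemEpisode}
For every $k$,
\begin{gather}
\iota_k\le C,\qquad
N\sqrt{\iota_k}\ge\tfrac1{\sqrt2}\|\rho_k[\chi_kr]\|-CNT_k^{-0.05},
\label{info}\\
\|\chi_k(H*g_k-r)\|\le4p_k+N\kappa_k\sqrt{\iota_k}+CNT_k^{-0.05}.
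\label{episodeError}
\end{gather}
\end{lemma}

\begin{proof}
Write $T=T_k$ and $X_k=(E_kF_k)[\chi_kr]$. We first show that
\begin{equation}\label{glue}
\|\mathbf 1_{I_k}(E_k*f)-X_k\|\le CNT^{-0.05}.
\end{equation}
Let $O_k=[t_k,t_k+\delta_k]$, the interval on which $\chi_{k-1}$ and $\chi_k$
overlap. Take a cutoff $\chi$ that equals $1$ on $O_{k+1}$ and is supported in
the interval in \eqref{quiet}. By \eqref{localY}, \eqref{weights},
\eqref{localRho} and \eqref{quiet},
\begin{equation}\label{overlap}
\|E_k*g_k\|_{O_{k+1}}\le\frac6{\kappa_k}\|\rho_k[\chi\psi_kr]\|+C_MT^{-1/3}
\le CNT^{-0.05}.
\end{equation}

Consider the contribution of each term $\chi_lg_l$ of $f$ to $E_k*f$ on $I_k$.
The terms with $l>k$ contribute nothing, by causality. The terms with
$l\le k-2$ vanish after $t_k-T_{k-1}/2$, so their total contribution is at most
$C_Me^{-cT}$. For $l=k-1$, \eqref{commKernel} gives
$E_k*(\chi_{k-1}g_{k-1})\approx\chi_{k-1}(E_k*g_{k-1})$. On $I_k$ the latter
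function is supported in $O_k$ and bounded by $|E_{k-1}*g_{k-1}|$. So
\eqref{overlap} with index $k-1$ applies to it. For $l=k$, \eqref{localY} gives
\[
E_k*(\chi_kg_k)\approx\chi_k(E_k*g_k)\approx X_k .
\]
The part of the middle function outside $I_k$ lies in $O_{k+1}$ and is bounded
by \eqref{overlap}. This proves \eqref{glue}.

By \eqref{weights}, \eqref{localRho} and \eqref{length},
\[
\tfrac1{\sqrt2}\|\rho_k[\chi_kr]\|\le\|X_k\|
\le\frac6{\kappa_k}\|\rho_k[\chi_k\psi_kr]\|\le7N .
\]
Together with \eqref{glue}, this gives \eqref{info}.

Now put $d\mu=|\mathscr F(\chi_kr)|^2d\omega/2\pi$ and
\[
P^2=\int\frac{|H-\hat H_k|^2}{V_k^2}\,d\mu,\qquad
D^2=\int\frac{|\theta_k-\hat H_k|^2}{V_k^2}\,d\mu .
\]
The true kernel $H$ competes in Step 3, and $\log x\le x-1$. Therefore
\begin{equation}\label{key}
-\frac1T\le L_k(H)-L_k(\theta_k)
\le\int\Big(\frac{V_H^2}{V_k^2}-1\Big)d\mu=P^2-D^2,
\end{equation}
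and so $D\le P+T^{-1/2}$. Almost everywhere in $\omega$,
\[
V_k|HF_k-1|\le|H-\theta_k|+\big||\theta_k|-V_k\big|
\le|H-\hat H_k|+3|\theta_k-\hat H_k|+\kappa_k\sigma_k .
\]
Hence \eqref{localY} with $Y=H$ gives
\[
\|\chi_k(H*g_k-r)\|\le P+3D+\kappa_k\|X_k\|+C_MT^{-1/3}
\le4P+\kappa_k\|X_k\|+C_MT^{-1/3}.
\]
Finally, $P=\|\beta_k\cdot X_k\|$ and $p_k=\|\beta_k\cdot(E_k*f)\|_{I_k}$. So
\eqref{glue} turns the last estimate into \eqref{episodeError}.
\end{proof}

\begin{lemma}\label{lemLS}
We have $\sum_kp_k^2\le CN^2$ and $\rho_{k+1}\ge c\rho_k$. For every finite set
$\mathcal K$ of indices,
\begin{equation}\label{logdet}
\sum_{k\in\mathcal K}\iota_k\le C_M\Big(\sum_{k\in\mathcal K}T_k\Big)^{0.005}.
\end{equation}
\end{lemma}

\begin{proof}
For $\theta\in\X$ we have
\begin{equation}\label{regressor}
\|\theta*f\|_{I_k}\le N\sqrt{\iota_k}\,\|\theta\|_k .
\end{equation}
By \eqref{pythagoras},
\[
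\min J_{k+1}-\min J_k=\|\hat H_{k+1}-\hat H_k\|_k^2
+\frac{\|y-\hat H_{k+1}*f\|_{I_k}^2}{2N^2}.
\]
With \eqref{regressor} and the Cauchy--Schwarz inequality, this gives
\[
\|y-\hat H_k*f\|_{I_k}^2\le(2+\iota_k)N^2(\min J_{k+1}-\min J_k).
\]
Sum over $k$ and use $\iota_k\le C$, $\min J_k\le1$ and $\|n\|\le N$. We obtain
$\sum p_k^2\le CN^2$. Inequality \eqref{regressor} also gives
$\|\theta\|_{k+1}\le C\|\theta\|_k$. Hence $\sigma_{k+1}\ge c\sigma_k$, and
$\rho_{k+1}\ge c\rho_k$ by \eqref{relative}.

On $(\X,\|\cdot\|_0)$, let $\Gamma_k$ be the nonnegative trace class operator
of the quadratic form $\|\theta*f\|_{I_k}^2/(2N^2)$. Then
\[
\frac{\iota_k}2=\operatorname{tr}\Big[\Big(I+\sum_{l<k}\Gamma_l\Big)^{-1}\Gamma_k\Big]
\le\operatorname{tr}\Big[\Big(I+\sum_{l<k,\ l\in\mathcal K}\Gamma_l\Big)^{-1}\Gamma_k\Big].
\]
Since $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\ge0$, telescoping yields
\[
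c\sum_{k\in\mathcal K}\iota_k\le\sum_{k\in\mathcal K}\log(1+\iota_k/2)
\le\log\det(I+\Gamma),\qquad\Gamma=\sum_{k\in\mathcal K}\Gamma_k .
\]
Put $\Lambda=\sum_{k\in\mathcal K}T_k$. As $f$ is bounded, the form of $\Gamma$
is at most $C_M\Lambda\|\theta\|_{L^1}^2$. Divide $[0,j]$ into $j^2$ equal
intervals, and require $e^{2t}\theta$ to be orthogonal on each of them to the
polynomials of degree less than $200$. These are $200j^2$ linear conditions.
Under them, Poincar\'e's inequality gives
$\|\theta\|_{L^1}\le C(j^{-200}+e^{-2j})\|\theta\|_\X$. By the min-max
principle, the $i$th eigenvalue of $\Gamma$ is at most $C_M\Lambda i^{-200}$.
Hence $\log\det(I+\Gamma)\le C_M\Lambda^{1/200}$.
\end{proof}

\begin{lemma}\label{lemCount}
We have $\sum_kT_k^{-0.04}\le1$ and $\sum_k\kappa_k^2\iota_k\le1$.
\end{lemma}

\begin{proof}
Call an index $l$ {\it informative} if $l=0$ or $\iota_l\ge c_1T_l^{-0.02}$,
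where $c_1>0$ is an absolute constant fixed below. If $\nu$ informative indices
$l\ge1$ have $T_l=T$, then \eqref{logdet} gives
$c_1\nu T^{-0.02}\le C_M(\nu T)^{0.005}$. So $\nu\le C_MT^{0.03}$. Summing over
$T=N,2N,4N,\dots$, we get
\begin{equation}\label{informative}
\sum_{l\ \text{informative}}T_l^{-0.04}\le C_MN^{-0.01}.
\end{equation}

We claim that for each $k$ there is an $l$ with $|l-k|\le12$ that is informative
or satisfies $T_l\le T_k/2$. We may assume that $k\ge1$ and that
$T_l\ge T:=T_k$ for $k-1\le l\le k+11$. Since $T_{k-1}\ge T$, the value $2T$
was tested in Step 2 and rejected. So $\phi=\psi_{t_k,2T}$ satisfies
\[
\|\rho_k[\phi r]\|>N(2T)^{-0.01}.
\]
The support of $\phi$ lies in $[t_k-T/4,t_k+12T]$, where
$\sum_{l=k-1}^{k+11}\chi_l=1$. All these $\chi_l$ are cutoffs of scale $T$. By
\eqref{localRho},
\[
\rho_k[\phi r]\approx\sum_{l=k-1}^{k+11}\phi\,\rho_k[\chi_lr].
\]
Hence $\|\rho_k[\chi_lr]\|\ge cNT^{-0.01}$ for one of these $l$. By Lemma
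\ref{lemLS} and the monotonicity of $\rho_k$, we have $\rho_l\ge c\rho_k$. So
\eqref{info} shows that $l$ is informative, if $c_1$ is small and $N$ is large.
This proves the claim.

Start from any $k$ and apply the claim repeatedly. Since all $T_l\ge N$, after
some number $j\ge0$ of halving steps we reach an informative $l$ with
$|l-k|\le12(j+1)$ and $T_k\ge2^{j-12}T_l$. Therefore
\[
\sum_kT_k^{-0.04}\le\sum_{l\ \text{informative}}T_l^{-0.04}
\sum_{j\ge0}25(j+1)2^{0.04(12-j)}\le C_MN^{-0.01}\le1
\]
by \eqref{informative}. In particular, at most $T^{0.04}$ indices have $T_k=T$.
Using \eqref{logdet} once more, we obtain
\[
\sum_k\kappa_k^2\iota_k\le C_M\sum_{T=N,2N,4N,\dots}T^{-0.02}(T^{1.04})^{0.005}
\le C_MN^{-0.01}\le1 .\qedhere
\]
\end{proof}

\noindent{\it Proof of Theorem \ref{thmA}.}
We have already seen that $\|f\|_\infty\le C_M$. Write
\[
H*f-r=\sum_k\chi_k(H*g_k-r)
+\sum_k\big(H*(\chi_kg_k)-\chi_k(H*g_k)\big)-\Big(1-\sum_k\chi_k\Big)r .
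\]
At most two terms of the first sum are nonzero at any time. By
\eqref{episodeError} and Lemmas \ref{lemLS} and \ref{lemCount}, its squared
norm is at most
\[
C\sum_k\big(p_k^2+N^2\kappa_k^2\iota_k+N^2T_k^{-0.1}\big)\le CN^2 .
\]
By \eqref{commKernel}, the second sum has norm at most
$C_M\sum_kT_k^{-0.45}\le N$. The last term is supported in $[0,2N]$, so its
norm is at most $C_M\sqrt N\le N$. \hfill$\Box$

\section{Proof of Theorem \ref{thmB}}\label{proofB}

In this section $C$ may depend on the plant, $r$, $z(0)$, $d$, $n$ and $y_0$,
but not on the stage. Connect \eqref{plant} to a compensator $K$, with
$u=\mathsf C_K\xi+v$. Then $(z,\xi)$ solves a linear Volterra
integro-differential equation. In terms of its resolvent matrix $\Phi$,
\begin{equation}\label{resolvent}
\binom z\xi=\Phi\binom{z(0)}{\xi(0)}
+\Phi*\binom{\mathsf B(v+d)}{\mathsf B_K\big(h*(v+d)+y_0+n\big)} .
\end{equation}
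The first lemma is a version of a known fact \cite{JacNett}.

\begin{lemma}\label{lemCompensator}
For each admissible plant there is a $K$ with rational matrices such that
$\mathsf A_K$ has no imaginary eigenvalue and $\Phi$ decays exponentially.
\end{lemma}

\begin{proof}
Let $K_0$ be an observer-based stabilizing compensator for
$(\mathsf A,\mathsf B,\mathsf C)$. In that finite-dimensional loop, let $Q$ be
the impulse response from a signal added to the output to the control. Mollify
$h$, and approximate the result in $L^1$ by a polynomial times $e^{-t}$. This
gives the impulse response $h_1$ of a stable finite-dimensional system with
$\|Q*(h-h_1)\|_{L^1}<1$.

Let $K$ consist of $K_0$ driven by $y_m-h_1*u_K$, where $u_K$ is the output of
$K_0$. In the unforced loop, $u_K-Q*(h-h_1)*u_K$ decays exponentially. The norm
of $Q*(h-h_1)$ remains less than $1$ after insertion of a weight
$e^{\varepsilon t}$ with small $\varepsilon>0$. So $u_K$ decays exponentially,
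and hence so do all the states. By a Neumann series in the weighted $L^1$
space, exponential decay of $\Phi$ persists under small changes of the matrices
of $K$. Such a change gives the other two properties.
\end{proof}

Fix this $K$. By \eqref{resolvent}, the map from $v$ to $y$ is convolution with
a measure $H_0$ that has an exponential moment. Its transform is
$G/(1-GK)\not\equiv0$, where $K(s)$ is the transfer function of the
compensator. Put $H=H_0*\varpi$.

\begin{lemma}\label{lemMember}
If $r$ is trackable, there are a rational $\alpha>0$ and an integer $M$ such
that $\alpha^{-1}H(\cdot/\alpha)\in\PP(r(\tau+\cdot/\alpha),M)$ for every
$\tau\ge0$.
\end{lemma}

\begin{proof}
Replace $u_*$ by $\varsigma u_*$, and change $z_*$ on $[0,1]$ by solving its
equation backward from $t=1$. This preserves \eqref{trackable}. Now
$y_*=\mathsf Cz_*+h*u_*$ is smooth, and each of its derivatives is bounded.
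Since $\mathsf A_K$ has no imaginary eigenvalue, the equation
$\dot\xi_*=\mathsf A_K\xi_*+\mathsf B_Ky_*$ has a bounded solution on
$[0,\infty)$. Put
\[
v_*=u_*-\mathsf C_K\xi_*,\qquad f_*=(1+d/dt)^{201}v_* .
\]
Then $f_*$ and each of its derivatives are bounded, and $\varpi*f_*-v_*$ decays
exponentially. The pair $(z_*,\xi_*)$ solves the loop with $v=v_*$ and
$d=n=y_0=0$. So $y_*-H_0*v_*$ decays exponentially, by \eqref{resolvent}. It
follows that $|H*f_*-r|\le C/(1+t)$.

Discarding the values of $f_*$ before time $\tau$ changes $(H*f_*)(\tau+t)$ by
at most $Ce^{-t/C}$. Hence $f_*(\tau+\cdot)$ and $r(\tau+\cdot)$ satisfy the
same estimate, uniformly in $\tau$. For small $\alpha$, the kernel
$\alpha^{-1}H(\cdot/\alpha)$ belongs to $\X$, because of the factor $\varpi$.
Its transform at $1$ is $\mathscr LH(\alpha)$, which is nonzero for a suitable
rational $\alpha$. It remains to take $M$ large.
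\end{proof}

\noindent{\it Proof of Theorem \ref{thmB}.}
Only finitely many decisions are made in any bounded time interval. Between
them $f$ is a known continuous function and \eqref{resolvent} applies. So the
closed loop has a unique global solution, and $u$ is locally bounded.

Consider a stage $j$ that uses the triple $(K,\alpha,M)$ of Lemmas
\ref{lemCompensator} and \ref{lemMember}. Count time from $\tau_j$, and absorb
into $y_0$ the response of $h$ to the earlier values of $u+d$. Then
$|z(\tau_j)|$ and the norm of the new $y_0$ are at most
\[
R_j=Ce^{C\tau_j}\big(1+\|u\|_{L^\infty(0,\tau_j)}\big).
\]
Suppose that the stage is continued forever. By \eqref{resolvent},
\[
y_m=H*f+n_j,\qquad\|n_j\|\le CR_j,\qquad
\|u\|_\infty\le C(\|f\|_\infty+R_j).
\]
If $j$ is large, then $N_j\ge N_0(M)$, and $n_j$ has norm at most $N_j$ in the
time variable $t'$. Theorem \ref{thmA} then gives
$\|y_m-r\|+\|u\|_\infty\le CN_j$ over the stage. For large $j$ this is less
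than $jN_j$, so \eqref{monitor} never occurs and the stage does not end.

The triple occurs infinitely often in the list, so there can be only finitely
many stages. In the last one, whatever its triple, \eqref{monitor} fails at all
integer times. Hence $u$ is bounded and $y_m-r\in L^2$, so that $y-r\in L^2$.
Finally, choose $\mathsf L$ such that $\mathsf A-\mathsf{LC}$ is Hurwitz. Then
\[
\dot z=(\mathsf A-\mathsf{LC})z+\mathsf B(u+d)+\mathsf L\big(y-h*(u+d)-y_0\big).
\]
The forcing belongs to $L^\infty+L^2$, so $z$ is bounded. \hfill$\Box$

\section{Proof of Theorem \ref{thmC}}\label{proofC}

\begin{lemma}\label{lemRod}
System \eqref{rod}, with $y=w(0,\cdot)$, is an admissible plant \eqref{plant}
with $h\in L^1\cap L^2$, $y_0\in L^2$ and $y_0(t)\to0$. If $u$ and $z$ are
bounded and $d\in L^2$, then $\|w(\cdot,t)\|_{L^2(0,1)}$ is bounded. The
functions $1/G$ and $(s-\mathsf A)^{-1}\mathsf B/G$ are entire, and
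\begin{equation}\label{decay}
\log|1/G(s)|=\big(\ell/\sqrt2+o(1)\big)\sqrt{|s|}
\qquad\text{as }|s|\to\infty,\ |\operatorname{Re}s|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_j$ and $\varphi_j$ be the eigenvalues and eigenfunctions of the
Sturm--Liouville operator, normalized in $L^2(a\,dx)$. The eigenvalues are
simple, $\varphi_j(0)\varphi_j(1)\ne0$, and $\lambda_j\sim-(j\pi/\ell)^2$
\cite{Atkinson}. Point evaluation is bounded on the form domain $W^{1,2}(0,1)$.
Hence Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_j\frac{\varphi_j(0)^2+\varphi_j(1)^2}{1+|\lambda_j|}<\infty .
\end{equation}
With $v=u+d$, the modal coordinates satisfy
$\dot w_j=\lambda_jw_j+b\varphi_j(1)v(t-t_d)$. For the finitely many
$\lambda_j\ge0$, put $z_j(t)=w_j(t+t_d)$. Then
$\dot z_j=\lambda_jz_j+b\varphi_j(1)v$ and
\[
w_j(t)=e^{-\lambda_jt_d}z_j(t)
-b\varphi_j(1)\int_0^{t_d}e^{\lambda_j(t'-t_d)}v(t-t')\,dt' .
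\]
This gives a controllable and observable triple
$(\mathsf A,\mathsf B,\mathsf C)$ and a compactly supported part of $h$. The
rest of $h$ is the function
$b\sum_{\lambda_j<0}\varphi_j(0)\varphi_j(1)e^{\lambda_jt}$, delayed by $t_d$.
Also $y_0=\sum_{\lambda_j<0}w_j(0)\varphi_j(0)e^{\lambda_jt}$. By
\eqref{bessel} and the Cauchy--Schwarz inequality, $h$ has an exponential
moment, $y_0\in L^2$ and $y_0(t)\to0$. For $\lambda_j<0$,
\[
|w_j(t)|\le|w_j(0)|+|b\varphi_j(1)|
\Big(\frac{\|u\|_\infty}{|\lambda_j|}+\frac{\|d\|}{\sqrt{2|\lambda_j|}}\Big),
\]
and the right side is square summable. This proves the assertion about $w$.

Let $\varphi(\cdot,s)$ solve $(p\varphi')'+c\varphi=sa\varphi$ with
$\varphi(0)=1$ and $(p\varphi')(0)=-q$. Then $G(s)=be^{-st_d}/\Delta(s)$, where
$\Delta(s)=(p\varphi')(1,s)$. The function $\Delta$ is entire of order $1/2$,
with simple zeros $\lambda_j$. Hadamard's factorization and the asymptotics of
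$\lambda_j$ give $\log|\Delta(s)|\sim\ell\operatorname{Re}\sqrt s$, uniformly
in $|\arg s|\le3\pi/4$ \cite[Lecture 12]{Levin}. This proves \eqref{decay}.
Finally, $\mathscr Lh(i\omega)=O(1/|\omega|)$, so $h\in L^2$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thmC}.}
(i) We show that $r$ is trackable. Multiply $r$ by a Gevrey function of order
$3/2$ that equals $0$ for $t\le0$ and $1$ for $t\ge1$. This does not affect
\eqref{trackable}. By Leibniz's rule and
$\binom ji(2i)!\,(2j-2i)!\le(2j)!$, the product satisfies \eqref{gevrey} on all
of $\R$, with the same $R$. We denote it again by $r$.

Take a smooth even $\phi$, supported in $[-1,1]$, with
$\sum_{l\in\mathbb Z}\phi(\omega-l)=1$. Let $r_l$ be the convolution of $r$
with $\mathscr F^{-1}\phi(\cdot-l)$. We use the inequality
$\|\mathscr F^{-1}\lambda\|_{L^1}\le C\|\lambda\|_{W^{1,2}}$. Applied to
$\lambda=\phi(\omega-l)(i\omega)^{-j}$, it gives, for $|l|\ge2$,
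\[
\|r_l\|_\infty\le C(1+j)\frac{(2j)!}{(R^2(|l|-1))^j}.
\]
Taking $2j$ close to $R\sqrt{|l|}$, we get
$\|r_l\|_\infty\le\exp\big(-(R+o(1))\sqrt{|l|}\big)$.

The same inequality, \eqref{decay} and Cauchy's estimates show that
$1/G(i\omega)$ acts on bounded functions with spectrum in $[l-1,l+1]$ with norm
at most $\exp\big((\ell/\sqrt2+o(1))\sqrt{|l|}\big)$. So does
$(i\omega-\mathsf A)^{-1}\mathsf B/G(i\omega)$. Since $R>\ell/\sqrt2$, the
series
\[
u_*=\sum_l\frac1G[r_l],\qquad
z_*=\sum_l\frac{(i\omega-\mathsf A)^{-1}\mathsf B}G[r_l]
\]
converge uniformly on $\R$, with all their derivatives, to real bounded
functions. Term by term, $\dot z_*=\mathsf Az_*+\mathsf Bu_*$ and
$\mathsf Cz_*+h*u_*=r$ on $\R$. Discarding the values of $u_*$ for $t<0$ causes
an exponentially decaying error. So $r$ is trackable.

Theorem \ref{thmB} and Lemma \ref{lemRod} now give the boundedness assertions
and \eqref{goal}. The functions $z$, $h*u$, $h*d$ and $r$ are uniformly
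continuous, because $\dot z\in L^\infty+L^2$ and $h\in L^1\cap L^2$. So
$y-y_0-r$ is uniformly continuous and square integrable, and it tends to zero.
Hence $y-r\to0$.

(ii) Choose $R<R'<\ell/\sqrt2$ and put
$r(t)=\sum_{l\ge1}e^{-R'\sqrt l}\cos lt$. Since
$l^j\le(2j)!\,R^{-2j}e^{R\sqrt l}$, this function satisfies \eqref{gevrey}.
Suppose that $u$ is bounded and $y-r\in L^2$. By analytic continuation in
$\operatorname{Re}s>0$, the difference $\mathscr Ly-G\mathscr Lu$ is the
transform of the free response, which is holomorphic off the real axis.
Evaluate this identity at $s=\varepsilon+il$, multiply by $\varepsilon$, and
let $\varepsilon\downarrow0$. We obtain
\[
\tfrac12e^{-R'\sqrt l}\le|G(il)|\,\|u\|_\infty,\qquad l\ge1 .
\]
For large $l$ this contradicts \eqref{decay}. \hfill$\Box$

\section{Conclusions}\label{conclusions}

For admissible single-input single-output plants, a trackable reference that is
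known in advance can be followed without a model, with a bounded input and a
square integrable error, under arbitrary $L^2$ noise. The central estimate is
\eqref{key}. It shows that, up to negligible terms, the price of using a model
that can follow the reference is no greater than the prediction error, and
least squares makes the prediction error square summable. For the heat equation
this gives the objective \eqref{goal} of \cite{FengDu} with one sensor and all
coefficients unknown, down to the Gevrey threshold of the known plant.

The result has limits. Step 3 is a nonconvex problem in a function space and
uses the whole reference, and the search in Section \ref{feedback} can produce
very large transients. We give no numerical implementation and no rate of
convergence. Theorem \ref{thmC} leaves the case $\ell=\sqrt2R$ open. The proof
of \eqref{episodeError} uses that the frequency response is a scalar, and we do
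not know whether Theorem \ref{thmB} holds for several inputs and outputs.

\section{Appendix}

The point of the next lemma is that its constant stays bounded when $A$ and $B$
have nearly common zeros on the imaginary axis.

\begin{lemma}\label{lemMultiplier}
Let $A$ be scalar and let $B$ take values in a Hilbert space. Suppose that both
are holomorphic in $\operatorname{Re}s>-1$, with $|A|,|B|\le L$ and
$|A(1)|\ge1/L$. Let $m=|A|/\sqrt{|A|^2+|B|^2}$, evaluated at $s=i\omega$. Then
\[
\|m[v]\|_\infty\le C_L\max_{0\le j\le8}\|v^{(j)}\|_\infty,\qquad
v\in C_c^8(\R),
\]
where $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}
We use the following result \cite{Glover}: the $L^1$ norm of the impulse
response of a stable, strictly proper, finite-dimensional scalar system is at
most twice the sum of its Hankel singular values. Let $Q(\omega)$ be rational
of degree $\nu$, with no real poles and with $Q(\infty)=0$. The Hankel
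operators of the causal and anticausal parts of $\mathscr F^{-1}Q$ have total
rank $\nu$. Up to reflection they are compressions of the multiplier $Q$, so
their norms are at most $\sup_\R|Q|$. Hence
\begin{equation}\label{rational}
\|\mathscr F^{-1}Q\|_{L^1}\le2\nu\sup_\R|Q| .
\end{equation}

Put $Z=B/A$. Since
\[
m=\frac2\pi\int_0^{\pi/2}\frac{d\vartheta}{1+|Z|^2\sin^2\vartheta},
\]
and $B\sin\vartheta$ satisfies the same hypotheses as $B$, it suffices to treat
the multiplier $1/(1+|Z|^2)$. For this it is enough to prove that
\[
\mu(\omega)=\frac1{(1+|Z(i\omega)|^2)(1+\omega^2)^4}
\]
satisfies $\|\mathscr F^{-1}\mu\|_{L^1}\le C_L$. We do so by rational
approximation.

Regard $A$, $B$ and $Z$ as functions of $\zeta=(s-1)/(s+3)$ in the unit disc,
and let $0<\eta\le1/8$. By Jensen's inequality, the number $\nu_0$ of zeros of
$A$ in $|\zeta|\le1-\eta$ is at most $2\eta^{-1}\log L$. Let $\Pi$ be the
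Blaschke product with these zeros, and put $U=A/\Pi$. The function
$\log(L/|U|)$ is nonnegative and harmonic in $|\zeta|<1-\eta$, and it is at
most $2\log L$ at the origin. By Harnack's inequality,
$|U|\ge e^{-C_L/\eta}$ for $|\zeta|\le1-2\eta$.

Choose a radius $r_0\in[1-3\eta,1-2\eta]$ whose distance from the moduli of the
$\nu_0$ zeros is at least $\eta/(2\nu_0+2)$. On $|\zeta|=r_0$, each factor of
$\Pi$ has modulus at least $\eta/(4\nu_0+4)$. Therefore
\[
|Z|\le\exp\big(C_L\eta^{-1}\log(1/\eta)\big)\qquad\text{on }|\zeta|=r_0 .
\]
Inside this circle, $Z$ is the sum of its principal parts and its Cauchy
integral over the circle. Let $Z_\eta$ be obtained by keeping the principal
parts and truncating the Taylor series of the Cauchy integral at degree
$\lceil\eta^{-3}\rceil$. For $|\zeta|\le1-4\eta$ we have
$|\zeta|/r_0\le1-\eta$, and so
\[
|Z-Z_\eta|\le\eta^{-1}\exp\big(C_L\eta^{-1}\log(1/\eta)-\eta^{-2}\big)
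\le C_L\eta^4 .
\]

Define $\mu_\eta$ as $\mu$, with $Z_\eta$ in place of $Z$. The function
$Z_\eta$ is a vector polynomial divided by a scalar polynomial. So $\mu_\eta$
is a scalar rational function of $\omega$, of degree at most $C_L\eta^{-3}$,
and $0\le\mu_\eta\le(1+\omega^2)^{-4}$. Where $|\zeta(i\omega)|\le1-4\eta$, the
last estimate gives $|\mu-\mu_\eta|\le C_L\eta^4$. Elsewhere
\[
\frac8{9+\omega^2}=1-|\zeta(i\omega)|^2\le8\eta,
\]
so both functions are at most $(9\eta)^4$. Thus $\mu_\eta\to\mu$ uniformly, and
\eqref{rational} gives
\[
\|\mathscr F^{-1}\mu_{1/8}\|_{L^1}\le C_L,\qquad
\|\mathscr F^{-1}(\mu_{\eta/2}-\mu_\eta)\|_{L^1}\le C_L\eta .
\]
Summing over $\eta=1/8,1/16,\dots$ completes the proof.
\end{proof}

\end{document}
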